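# LEQ: Level Eviction Quantization and the Asymptotic Minimax Price of Codebook Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A client in Federated Learning (FL) can reduce its quantization error by fitting a non-uniform codebook to its update, but the server does not know that codebook. Bisection Interval Quantization (BIQ) was proposed to obtain non-uniform quantization without paying for this alignment. We determine how closely that goal can be met. An update in $[-R,R]^d$, with $R$ known, must be sent in $bd$ bits, and we compare its total squared error with that of its own best codebook with $K=2^b$ levels. We prove that the smallest achievable worst-case excess is $(1+o(1))\,2KR^2/(K-1)^2$ as $d/K\to\infty$, uniformly in $b$. This is the cost of moving just $K/2$ coordinates to a neighboring level. The lower bound allows arbitrary encoders and shared randomness. The upper bound is attained by a deterministic, non-explicit code that reads the whole update. An explicit code, Level Eviction Quantization (LEQ), has excess at most $132R^2/K$ whenever $d\ge1024K$. By contrast, the worst-case excess of BIQ is $dR^2/K^2$, and no deterministic protocol that sends $bd$ answers to threshold comparisons improves on it by more than a factor of 16.

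## Introduction

Clients in FL commonly quantize their updates to a few bits per coordinate. Equally spaced levels suit many updates poorly, and fitted levels can be far more accurate. Fitted levels also differ between clients and between rounds, so a description of the quantizer usually travels with the update (Chen et al. 2023).

Gai et al. identify this alignment cost as the main obstacle to non-uniform quantization in FL. Their quantizers, BIQ and Weighted BIQ (WBIQ), spend $b$ bits per coordinate on a bisection path and send no codebook. They also observe that a message in FL only has to be decoded, so its bits need not name quantization levels. This observation leads to the question we study: with $b$ bits per coordinate and no more, how close can a client come to its own optimal codebook?

The level indices alone exhaust the budget. For fixed $K$, describing the levels accurately takes about $\frac K2\log_2 d$ further bits. Making room for them by dropping index bits adds squared error of order $\log d$.

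We make room in a cheaper way. The encoder *evicts* a few coordinates from their optimal level to a neighboring one. It has order $d$ candidates for each eviction, and a suitable choice shortens the index sequence by about $\log_2 d$ bits. This is the principle of matrix embedding in steganography (Crandall 1998; Westfeld 2001). It suggests that one eviction pays for two levels.

Proving that exactly $K/2$ evictions suffice raises two difficulties. The cost of an eviction must be controlled wherever the coordinate lies in its cell. Also, at $K/2$ evictions the powers of $d$ cancel, so constant factors decide whether the code fits in $bd$ bits. We handle the first by allowing eviction to either neighbor. For the second, we show that the difficult codebooks form a small polytope and cover it at varying resolution.

**Our Contribution.** All results concern worst-case squared error on a known range. First, we find the minimax price of alignment, including its constant, as $d/K\to\infty$ (Theorem 1). Second, for fixed $K$ we show that the price falls in steps as the budget grows: each additional $\log_2d$ bits removes one eviction (Theorem 2). Third, we give an explicit code whose excess is bounded independently of $d$ for $d\ge1024K$ (Theorem 3). Fourth, we show that BIQ is within a factor of 16 of the best deterministic bisection protocol (Theorem 4). For large $d/K$, its worst-case excess can therefore be improved by a factor of order $d/K$, but only by leaving that class.

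## Problem Definition

We first define the benchmark and then the codes that compete with it.

**Optimal Non-uniform Quantization.** Let $b\ge1$, $K=2^b$ and $n=d/K$. A client holds an update $x\in[-R,R]^d$. As in BIQ, the decoder is given $R$. The error of the best $K$-level codebook for $x$ is

$$V(x)=\min_{c\in\mathbb R^K}\sum_{j=1}^d\min_{i\in[K]}(x_j-c_i)^2 .$$

The client could attain $V(x)$ with $bd$ bits if the server knew the minimizer.

**Price of Alignment.** A $B$-bit code maps $x$ to one of $2^B$ messages, and maps the message to $\hat x\in\mathbb R^d$. Both maps may use a shared random seed that is independent of $x$. The *excess* at $x$ is $\mathbb E\|x-\hat x\|^2-V(x)$. Define

$$\mathcal E(d,K,B)=\inf_{B\text{-bit codes}}\ \sup_{x\in[-R,R]^d}\big(\mathbb E\|x-\hat x\|^2-V(x)\big).$$

The price of alignment is $\mathcal E(d,K,bd)$. It is a sum over all coordinates and is not divided by $d$.

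**Bisection Protocols.** A deterministic bisection protocol asks at most $B$ questions of the form "is $x_j\le t$?" and transmits the answers. The coordinate $j$ and threshold $t$ may depend on all earlier answers, and $\hat x$ is any function of the answers. BIQ and WBIQ with a given range are examples with $B=bd$. The class also allows unequal splits, unequal bit allocations and repeated visits to a coordinate.

## Level Eviction Quantization

We describe the explicit code and its asymptotically optimal variant, and then state the error bounds. In constructions and proofs we rescale $[-R,R]$ to $[0,1]$, which divides squared errors by $4R^2$.

Let $\mathcal Z=\{z\in\mathbb R^K:0\le z_1\le\dots\le z_K\le1\}$. For a label sequence $L\in[K]^d$, write $z_L=(z_{L_1},\dots,z_{L_d})$.

Given $x$, fix an optimal codebook $c\in\mathcal Z$. Put $u_0=0$, $u_K=1$ and $u_i=(c_i+c_{i+1})/2$ for $0<i<K$. Choose labels with $u_{L_j-1}\le x_j\le u_{L_j}$, and let $n_i$ count the coordinates with label $i$. By optimality, $c_i$ is the mean of those coordinates whenever $n_i>0$. Hence, for every $z$,

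$$\|x-z_L\|^2=V(x)+\sum_{i=1}^K n_i(z_i-c_i)^2. \tag{1}$$

### LEQ Encoding Process

Group the labels into pairs $\{2i-1,2i\}$, and define the width of such a pair as $u_{2i}-u_{2i-2}$. Call the $K/4$ pairs of smallest width *narrow*. If $K=2$, the only pair is narrow. A coordinate is narrow if its label lies in a narrow pair.

We use two standard codes. The Rice code with parameter $\ell$ is a prefix code that writes an integer $v\ge0$ in $\lfloor v/2^\ell\rfloor+1+\ell$ bits. The binary Hamming code of length $2^h-1$ has $2^h-1-h$ information bits, and every binary word of that length is within one flip of a codeword.

**Algorithm 1: LEQ encoder.**

**Input:** $x\in[0,1]^d$ and $b$, with $n\ge1024$. **Output:** $bd$ bits.

1. Compute $c$ and $L$. Set $\ell=\lceil\frac12\log_2n\rceil$, $G=K2^\ell$ and $h=\lfloor\log_2(n/16)\rfloor$.
2. Round each $c_i$ to a nearest multiple $z_i$ of $1/G$, breaking ties upward. Send the increments $G(z_i-z_{i-1})$, with $z_0=0$, in the Rice code with parameter $\ell$.
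3. Send one bit per pair to mark the narrow pairs, and one bit to select Step 4 or Step 5.
4. If fewer than $d/8$ coordinates are narrow, send the lengths of the runs before, between and after them in the Rice code with parameter 2. Then send each label in $b-1$ bits, as an index among the narrow labels or among the others.
5. Otherwise, send the pair index of every coordinate in $b-1$ bits. One within-pair bit remains for each coordinate. Arrange these bits for the first $2K(2^h-1)$ narrow coordinates into $2K$ equal blocks. Flip at most one bit per block to reach a Hamming codeword, and send its information bits. Send all other within-pair bits unchanged.
6. Pad the message to length $bd$.

### LEQ Decoding Process

The server first reads $z$ and the narrow pairs. After Step 4 it recovers $L$ exactly. After Step 5, the pair indices tell it which coordinates form the blocks, and it restores their check bits. In both cases it obtains labels $L'$ that differ from $L$ in at most $2K$ places, and it outputs $z_{L'}$.

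The codebook $c$ can be computed by dynamic programming (Wu 1991). Given $c$ and $L$, encoding and decoding take $O(d)$ word operations.

**LEQ Variant: Two-sided Eviction.** For the optimal constant, we evict from selected levels only and let each evicted coordinate move to either neighbor.

**Definition 1 (Cover).** A family $\mathcal A$ of subsets of $[N]$ is an *$m$-cover* if every $S\subseteq[N]$ contains some $A\in\mathcal A$ with $|S\setminus A|\le m$. We write $P_p(\mathcal A)$ for the probability that a random set belongs to $\mathcal A$, when each point is included independently with probability $p$.

For $z\in\mathcal Z$, a set $\Gamma$ of pairwise nonadjacent labels and an $m$-cover $\mathcal A$ on $[d]$, let

$$Y(z,\Gamma,\mathcal A)=\big\{z_{L'}:\ \{j:L'_j\in\Gamma\}\in\mathcal A\big\}.$$

The variant takes a union of these sets over a finite list of vectors $z$. The client sends the index of a point of the union nearest to $x$. Appendix A specifies the lists and covers. The covers come from an existence argument, and we make no efficiency claim for this variant.

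### Error Analysis

Let $\Delta=2R/(K-1)$ be the gap between $K$ equally spaced levels that include both ends of the range. All proofs are in the Appendix.

**Theorem 1 (Price of Alignment).** *For every $\varepsilon>0$ there is $n_0$ such that, for all $b\ge1$ and $d\ge n_0K$,*

$$(1-\varepsilon)\,\frac K2\,\Delta^2\ \le\ \mathcal E(d,K,bd)\ \le\ (1+\varepsilon)\,\frac K2\,\Delta^2 .$$

*A deterministic code attains the upper bound.*

Thus the price stays bounded as the model grows, but it does not vanish. Shared randomness does not change its leading term.

**Theorem 2 (Value of Extra Bits).** *Fix $b$ and a real number $a$. Let $B=bd+(a+o(1))\log_2d$ as $d\to\infty$. Then*

$$\liminf_{d\to\infty}\mathcal E(d,K,B)\ \ge\ \max\{0,\,K/2-\lfloor a\rfloor\}\,\Delta^2 .$$

*If $a$ is not an integer, or if $a=0$ and $B\ge bd$, the limit exists and equals the right-hand side.*

In particular, a fixed number of extra bits, such as a 32-bit data-dependent scale, leaves the limiting price unchanged.

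**Theorem 3 (Explicit Code).** *If $d\ge1024K$, Algorithm 1 uses $bd$ bits, and for every $x\in[-R,R]^d$,*

$$\|x-\hat x\|^2\le V(x)+132R^2/K .$$

**Theorem 4 (Bisection Protocols).** *For every deterministic bisection protocol with at most $B$ questions, some $x\in[-R,R]^d$ satisfies*

$$\|x-\hat x\|^2-V(x)\ \ge\ \frac{R^2}{16K^2}\,\big(d-3(B-bd)\big).$$

BIQ ends in one of $K$ equal cells and outputs its midpoint. Its error is at most $dR^2/K^2$, with equality at $x=(-R,\dots,-R)$, where $V(x)=0$. Its worst-case excess is therefore exactly $dR^2/K^2$, which is 16 times the lower bound at $B=bd$. Theorem 4 also shows that a deterministic bisection protocol needs $d/3-O(K)$ extra bits to match the guarantee of Theorem 3.

Table 1 evaluates the bounds at $b=3$, the resolution used in the training experiments of Gai et al.

| Code with $3d$ bits | Worst-case excess |
|---|---|
| BIQ | $dR^2/64$ |
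| Any deterministic bisection protocol, including WBIQ | at least $dR^2/1024$ |
| Algorithm 1, for $d\ge8192$ | at most $16.5R^2$ |
| Optimal code, as $d\to\infty$ | $16R^2/49$ |

Table 1: Proved bounds at three bits per coordinate.

## Related Work

**Codebook Transmission.** Two-stage codes send a quantizer and then the quantized data (Zeger, Bist, and Linder 1994; Chou, Effros, and Gray 1996). The cost of $\frac12\log_2d$ bits per parameter is familiar from universal coding (Rissanen 1984). Within a fixed budget, the direct two-stage method gives excess $O(\log d)$ for fixed $K$. We remove the logarithm and identify the constant. We know of no earlier determination of this minimax value.

**Adaptive Quantization.** Linder and Lugosi (2001) compare with the same benchmark $V(x)$ for individual sequences. For fixed $K$, their total excess is $O(d^{4/5}\log d)$. Weissman and Merhav (2002) obtain $O(d^{2/3}\log d)$, and György and Neu (2014) obtain $O(\sqrt{d\log d})$. These codes obey a delay constraint that ours do not. An FL client holds its whole update before sending, so that constraint is absent here. Other methods adapt from transmitted symbols alone (Ortega and Vetterli 1997; Cont and Heidari 2026), or rotate the input so that a fixed codebook applies (Vargaftik et al. 2022). They address different error criteria.

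**Covering Codes.** The Hamming step of Algorithm 1 is matrix embedding, whose relation to covering codes is studied by Galand and Kabatiansky (2003). Video coders also hide side information in the parity of quantized values (Sole et al. 2012). The families in Definition 1 are the asymmetric covering codes of Cooper, Ellis, and Kahng (2002). Lemma 2 adapts their recursion, also used by Krivelevich, Sudakov, and Vu (2003), to a biased measure. The proof of Theorem 4 starts from the rectangle argument of communication complexity.

## Conclusion

For worst-case squared error on a known range, and as $d/K\to\infty$, aligning a $K$-level codebook at no extra communication costs as much as misplacing $K/2$ coordinates by one level. An explicit code achieves the optimal order, whereas deterministic bisection protocols lose an amount proportional to $d$. These results concern the reconstruction of one update. We have not studied their effect on training, and we have not given an efficient code with the optimal constant.

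## References

Chen, G.; Xie, K.; Tu, Y.; Song, T.; Xu, Y.; Hu, J.; and Xin, L. 2023. NQFL: Nonuniform quantization for communication efficient federated learning. *IEEE Communications Letters*, 28(2).

Chou, P. A.; Effros, M.; and Gray, R. M. 1996. A vector quantization approach to universal noiseless coding and quantization. *IEEE Trans. Inf. Theory*, 42(4).

Cont, R.; and Heidari, M. 2026. Deterministic causal quantization with bounded error: Adaptive reconstruction and entropy bounds. arXiv:2610.35933.

Conway, J. H.; and Sloane, N. J. A. 1999. *Sphere Packings, Lattices and Groups*. Springer, 3rd edition.

Cooper, J. N.; Ellis, R. B.; and Kahng, A. B. 2002. Asymmetric binary covering codes. *J. Combin. Theory Ser. A*, 100(2).

Crandall, R. 1998. Some notes on steganography. Manuscript.

Gai, L.; Yang, S.; Ren, X.; and Zhou, Z. BIQ: Bisection interval quantization for communication-efficient federated learning. Extended version, github.com/GaiLuyang/BIQ.

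Galand, F.; and Kabatiansky, G. 2003. Information hiding by coverings. In *IEEE Information Theory Workshop*.

György, A.; and Neu, G. 2014. Near-optimal rates for limited-delay universal lossy source coding. *IEEE Trans. Inf. Theory*, 60(5).

Krivelevich, M.; Sudakov, B.; and Vu, V. H. 2003. Covering codes with improved density. *IEEE Trans. Inf. Theory*, 49(7).

Linder, T.; and Lugosi, G. 2001. A zero-delay sequential scheme for lossy coding of individual sequences. *IEEE Trans. Inf. Theory*, 47(6).

Ortega, A.; and Vetterli, M. 1997. Adaptive scalar quantization without side information. *IEEE Trans. Image Process.*, 6(5).

Rissanen, J. 1984. Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory*, 30(4).

Sole, J.; et al. 2012. Transform coefficient coding in HEVC. *IEEE Trans. Circuits Syst. Video Technol.*, 22(12).

Vargaftik, S.; et al. 2022. EDEN: Communication-efficient and robust distributed mean estimation for federated learning. In *ICML*.

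Weissman, T.; and Merhav, N. 2002. On limited-delay lossy coding and filtering of individual sequences. *IEEE Trans. Inf. Theory*, 48(3).

Westfeld, A. 2001. F5: A steganographic algorithm. In *Information Hiding*.

Wu, X. 1991. Optimal quantization by matrix searching. *J. Algorithms*, 12(4).

Zeger, K.; Bist, A.; and Linder, T. 1994. Universal source coding with codebook transmission. *IEEE Trans. Commun.*, 42.

# Appendix

We work on $[0,1]^d$, where $\Delta$ becomes $g=1/(K-1)$. A finite set $Y\subset\mathbb R^d$ defines a deterministic code with $|Y|$ messages. Its excess at $x$ is $\min_{y\in Y}\|x-y\|^2-V(x)$.

## A Proof of Theorem 1

Lemma 1 gives the lower bound. Lemmas 2 to 4 provide the tools for the upper bound. Lemma 5 treats fixed $K$, and Lemma 6 treats large $K$.

### A.1 Proof of Lemma 1

**Lemma 1.** *For $0<\eta<1/4$ and $A\ge1$ there is $C=C(\eta,A)$ such that, whenever $n\ge1$ and $m$ is an integer with $1\le m\le AK$,*

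$$\mathcal E(d,K,B)\ge m(1-3\eta)^2g^2\Big(1-\frac4{\eta n}-2^{B-bd}\,C^K\,n^{\,m-1-(1-\eta)K/2}\Big).$$

*Proof.* Put $r=m(1-3\eta)^2g^2$ and define the windows

$$W_i=(i-1)(1-\eta)g+[0,\eta g]\subset[0,1],\qquad i\in[K].$$

The distance between $W_i$ and $W_{i'}$ is at least $|i-i'|(1-2\eta)g$. Independently, draw each $c_i$ uniformly from $W_i$ and $L$ uniformly from $[K]^d$. Set $x=c_L$, so that $V(x)=0$. Fix $y\in\mathbb R^d$. We bound the probability that $\|x-y\|^2<r$.

*Labels.* Call $L$ *compatible* if $\sum_j\operatorname{dist}(y_j,W_{L_j})^2<r$. This is necessary for $\|x-y\|^2<r$. Let $L^0_j$ index a window nearest to $y_j$. Call $j$ *tight* if that window is within $\eta g$ of $y_j$, and *loose* otherwise. A compatible $L$ forces three conditions.

- There are at most $m/\eta^2$ loose positions, since each contributes more than $\eta^2g^2$.
- At most $m-1$ tight positions have $L_j\ne L_j^0$, since each contributes at least $(1-3\eta)^2g^2$.
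- We have $\|L-L^0\|_1\le\|L-L^0\|_2^2\le16m$. Indeed, $\operatorname{dist}(y_j,W_{L_j})$ is at least half the distance between $W_{L_j}$ and $W_{L^0_j}$, and so at least $|L_j-L_j^0|g/4$.

The number of choices for the set of deviating tight positions is at most

$$\sum_{k\le m-1}\binom dk\le n^{m-1}(1+1/n)^d\le e^Kn^{m-1}.$$

Given this set, $L-L^0$ is supported on $v\le m+m/\eta^2$ known positions. Since $\sum_{k\in\mathbb Z}2^{-|k|}=3$, there are at most $2^{16m}3^v$ such integer vectors of $\ell_1$ norm at most $16m$. Hence at most $C_1^Kn^{m-1}$ sequences are compatible, where $C_1$ depends only on $\eta$ and $A$.

*Levels.* Call $L$ *good* if at least $q=\lceil(1-\eta)K\rceil$ labels have $n_i\ge n/2$. Chebyshev's inequality gives $\Pr(n_i<n/2)\le4/n$. By Markov's inequality, $L$ fails to be good with probability at most $4/(\eta n)$.

Fix a good $L$ and $q$ such labels. Let $\bar y_i$ be the mean of the $y_j$ with $L_j=i$. Summing over these labels gives $\|x-y\|^2\ge\frac n2\sum_i(c_i-\bar y_i)^2$. Thus $\|x-y\|^2<r$ confines these $q$ levels to a ball of radius $g\sqrt{2m/n}$.

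A ball of radius $\rho$ in $\mathbb R^q$ has volume at most $(2\pi e\rho^2/q)^{q/2}$. Since $m/q\le2A$, the conditional probability is at most

$$\Big(\frac{4\pi e\,m}{\eta^2qn}\Big)^{q/2}\le C_2^K\,n^{-(1-\eta)K/2},$$

where $C_2$ depends only on $\eta$ and $A$.

*Union bound.* With $C=C_1C_2$, we obtain

$$\Pr\big(L\text{ is good and }\|x-y\|^2<r\big)\le K^{-d}C^Kn^{\,m-1-(1-\eta)K/2}.$$

For each value of the seed, the decoder has at most $2^B$ outputs. Sum the last bound over these outputs and add $4/(\eta n)$ to bound $\Pr(\|x-\hat x\|^2<r)$. The worst-case excess is at least $\mathbb E\|x-\hat x\|^2\ge r\Pr(\|x-\hat x\|^2\ge r)$, which proves the lemma. ∎

### A.2 Proof of Lemma 2

**Lemma 2.** *Fix $p\in(0,1)$ and an integer $m\ge1$. Put $\mu_m=1.55\,(m\ln(4m)+2)$. For all sufficiently large $N$, some $m$-cover $\mathcal A$ on $[N]$ satisfies*

$$P_p(\mathcal A)\le\mu_m\,\frac{m!}{(pN)^m}.$$

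*Proof.* Let $f(N)$ be the least measure of an $m$-cover on $[N]$. Put $\beta=1/(4m)$ and $\lambda=m\ln(4m)+2$. Split $[N]$ into parts of sizes $N_1=N-N_2$ and $N_2=\lfloor\beta N\rfloor$.

Form a family $\mathcal A_1$ by including each subset of the first part independently with probability $q=\lambda m!/(pN_1)^m$. This is at most 1 for large $N$. Let $\mathcal U$ consist of the subsets of the first part that cannot be turned into a member of $\mathcal A_1$ by deleting at most $m$ points. Then $\mathbb EP_p(\mathcal A_1)=q$. With $X\sim\mathrm{Bin}(N_1,p)$,

$$\mathbb EP_p(\mathcal U)\le\mathbb E\exp\Big(-q\binom Xm\Big)\longrightarrow e^{-\lambda}$$

by the law of large numbers and bounded convergence.

Let $\mathcal A_2$ be an optimal $m$-cover on the second part. Take all sets whose first part lies in $\mathcal A_1$, together with all sets whose first part lies in $\mathcal U$ and whose second part lies in $\mathcal A_2$. This family is an $m$-cover. Taking expectations gives

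$$f(N)\le q+(e^{-\lambda}+o(1))f(N_2).$$

Put $F(N)=f(N)(pN)^m/m!$. Since $(1-\beta)^m\ge3/4$ and $e^{-\lambda}\beta^{-m}=e^{-2}$,

$$F(N)\le\tfrac43\lambda+o(1)+(e^{-2}+o(1))\,F(\lfloor\beta N\rfloor).$$

The last coefficient is eventually below $1/2$, so $F$ is bounded by induction. Taking upper limits yields $\limsup F\le4\lambda/(3(1-e^{-2}))<1.55\lambda$. ∎

### A.3 Proof of Lemma 3

For $z\in[0,1]^K$, define

$$w_1(z)=z_2,\qquad w_K(z)=1-z_{K-1},\qquad w_i(z)=\tfrac12(z_{i+1}-z_{i-1})\quad(1<i<K).$$

Let $w(z)=\min_iw_i(z)$, and let $i(z)$ be the first minimizing label. The function $w$ is 1-Lipschitz in the maximum norm. Since $K$ is even,

$$w_1+2(w_3+w_5+\dots+w_{K-1})=z_K\le1. \tag{2}$$

For $K=2$ the sum in parentheses is empty. The coefficients add up to $K-1$, so $0\le w(z)\le g$ on $\mathcal Z$.

**Lemma 3.** *Let $z\in\mathcal Z$, let $\Gamma$ be a nonempty set of pairwise nonadjacent labels, and let $\mathcal A$ be an $m$-cover on $[d]$. Then $|Y(z,\Gamma,\mathcal A)|\le K^dP_{|\Gamma|/K}(\mathcal A)$, and the excess of this set at $x$ is at most*

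$$\sum_in_i(z_i-c_i)^2+m\max_{i\in\Gamma}w_i(z)^2 .$$

*Proof.* For uniform $L'$, the events $L'_j\in\Gamma$ are independent and have probability $|\Gamma|/K$. This gives the size bound.

We claim that any $t\in[0,1]$ can move from level $i$ to an adjacent level with an increase in squared error of at most $w_i(z)^2$. For $i=1$ the increase is $z_2^2-z_1^2-2t(z_2-z_1)\le z_2^2$. The case $i=K$ is symmetric.

For an interior label, put $\alpha=z_i-z_{i-1}$ and $\alpha'=z_{i+1}-z_i$. The two possible increases are

$$\alpha^2+2\alpha(t-z_i)\qquad\text{and}\qquad\alpha'^2-2\alpha'(t-z_i).$$

Both vanish if $\alpha+\alpha'=0$. Otherwise, their average with weights proportional to $\alpha'$ and $\alpha$ equals $\alpha\alpha'\le w_i(z)^2$. This proves the claim.

Now let $S=\{j:L_j\in\Gamma\}$, and choose $A\in\mathcal A$ with $A\subseteq S$ and $|S\setminus A|\le m$. Move each coordinate of $S\setminus A$ to its cheaper adjacent label. That label lies outside $\Gamma$, so the resulting vector belongs to $Y(z,\Gamma,\mathcal A)$. Equation (1) and the claim give the bound. ∎

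### A.4 Proof of Lemma 4

**Lemma 4.** *Fix $K$ and an integer $m\ge0$. As $d\to\infty$, there is a set of $O(K^dd^{K/2-m}(\ln d)^{K/2})$ points whose excess at $x$ is at most $m\,w(c)^2+o(1)$, uniformly in $x$.*

*Proof.* Put $G=\lceil\sqrt{d\ln d}\,\rceil$. Take the $m$-cover $\mathcal A$ of Lemma 2 with $p=1/K$, or the family of all sets if $m=0$. Form the union of $Y(z,\{i(z)\},\mathcal A)$ over the at most $(G+1)^K$ vectors $z\in\mathcal Z$ whose entries are multiples of $1/G$. One of them satisfies $\|z-c\|_\infty\le1/(2G)$. Lemma 3 gives the stated size, and excess at most $d/(4G^2)+m(w(c)+1/(2G))^2$. ∎

### A.5 Proof of Lemma 5

At $m=K/2$, the set in Lemma 4 is not guaranteed to fit the budget. The next lemma gives one that does.

**Lemma 5.** *Fix $K=2m$ and $\varepsilon>0$. For all sufficiently large $d$, some set of at most $K^d$ points has excess at most $(1+3\varepsilon)mg^2$ at every $x$.*

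*Proof.* Put $\tau=1-\sqrt{m/(m+1)}$ and $s(c)=1-w(c)/g$. Then $s(c)\in[0,1]$ on $\mathcal Z$. We use the union of three sets, one for each of the following cases.

*Case 1: some $n_i>(1+\varepsilon)n$.* By the Chernoff bound, only $K^de^{-\Omega(d)}$ label sequences have this property. Include $z_L$ for each of them and for each $z\in\mathcal Z$ whose entries are multiples of $1/d$. This uses $o(K^d)$ points. By (1), the excess is at most $1/(4d)$.

*Case 2: $s(c)\ge\tau$.* Here $(m+1)w(c)^2\le mg^2$. Lemma 4 with $m+1$ evictions uses $o(K^d)$ points and gives excess at most $mg^2+o(1)$.

*Case 3: all $n_i\le(1+\varepsilon)n$ and $s(c)<\tau$.* For $0\le s\le\tau$, let

$$\Omega_s=\{z\in[0,1]^K:\ w(z)\ge(1-s)g\}.$$

Write $\gamma=(1-s)g$. The constraints on the even-indexed entries are

$$z_2\ge\gamma,\qquad z_{2k+2}-z_{2k}\ge2\gamma\quad(1\le k<m),\qquad z_K\le1.$$

Their slacks add up to $1-(K-1)\gamma=s$, so they define a simplex of volume $s^m/m!$. The odd-indexed entries satisfy the reflected constraints. Therefore $\Omega_s$ is a product of two simplices, and

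$$\operatorname{vol}\Omega_s=\frac{s^{2m}}{(m!)^2}. \tag{3}$$

*Construction.* Fix an integer $J\ge1/\varepsilon$ and put $s_k=k\tau/J$. Divide $\Omega_\tau$ into the shells $\Omega_{s_k}\setminus\Omega_{s_{k-1}}$ for $1\le k\le J$, adding $\Omega_0$ to the first. Give shell $k$ the radius $\rho_k$ defined by

$$n\rho_k^2=mg^2(2-\tau)s_k .$$

The lattice $A_K^*$, scaled to have a fundamental cell of volume $(K+1)^{-1/2}$, has squared covering radius $K(K+2)/(12(K+1))$ (Conway and Sloane 1999, Chapter 4, Section 6.6). A copy in $\mathbb R^K$ with covering radius $\rho_k$ therefore has cell volume $\rho_k^{2m}/\Theta$, where

$$\Theta=\sqrt{2m+1}\,\Big(\frac{m(m+1)}{3(2m+1)}\Big)^m .$$

For each shell, list the points of this copy within distance $\rho_k$ of the shell. Replace each listed point by its Euclidean projection onto the convex set $\mathcal Z$. This does not increase its distance to any $c\in\mathcal Z$. Include $Y(z,\{i(z)\},\mathcal A)$ for every resulting $z$, where $\mathcal A$ is the $m$-cover of Lemma 2 with $p=1/K$.

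*Error.* Suppose $c$ lies in shell $k$, and write $s=s(c)$, so that $0\le s_k-s\le\tau/J$. Some listed $z$ has $\|z-c\|_2\le\rho_k=o(1)$. We have $(1-s)^2\le1-(2-\tau)s$ and $(2-\tau)\tau\le1$. By Lemma 3, the excess is at most

$$mg^2\big[(1+\varepsilon)(2-\tau)s_k+(1-s)^2\big]+o(1)\ \le\ mg^2(1+\varepsilon+1/J)+o(1).$$

This is at most $(1+3\varepsilon)mg^2$ for large $d$.

*Size.* The Voronoi cells of the lattice points listed for shell $k$ have disjoint interiors and lie within $2\rho_k$ of the shell. The volume of this neighborhood tends to that of the shell. Also,

$$\sum_{k=1}^J\frac{s_k^{2m}-s_{k-1}^{2m}}{s_k^m}\le2\sum_{k=1}^J(s_k^m-s_{k-1}^m)=2\tau^m .$$

By (3), the total number of listed points is at most

$$(1+o(1))\,\frac{2\Theta}{(m!)^2}\Big(\frac{n\tau}{mg^2(2-\tau)}\Big)^m .$$

Each contributes at most $K^d\mu_mm!/n^m$ code points. Now substitute $g=1/(2m-1)$ and

$$\frac\tau{2-\tau}=\frac1{(\sqrt{m+1}+\sqrt m)^2}\le\frac1{4m+1}.$$

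Case 3 then uses at most $(T_m+o(1))K^d$ points, where

$$T_m=\frac{2\mu_m\sqrt{2m+1}}{m!}\Big(\frac{(m+1)(2m-1)^2}{3(2m+1)(4m+1)}\Big)^m .$$

It remains to show that $T_m<1$. Since $\mu_1<5.25$ and $\mu_2<9.55$,

$$T_1=\frac{4\sqrt3}{45}\mu_1<0.81,\qquad T_2=\frac{\sqrt5}{25}\mu_2<0.86 .$$

For $m\ge3$, we have $(m+1)(2m-1)^2=4m^3-3m+1\le4m^3$. The fraction raised to the power $m$ is therefore at most $(m/6)/(1+\frac3{4m})$. Using $(1+\frac3{4m})^m\ge\frac74$ and $m!\ge\sqrt{2\pi m}\,(m/e)^m$, we get

$$T_m\le\frac87\sqrt{\frac{2m+1}{2\pi m}}\;\mu_m\Big(\frac e6\Big)^m\le0.7\,\mu_m\Big(\frac e6\Big)^m .$$

At $m=3$, the last expression is below $0.7\cdot14.66\cdot0.093<0.96$. It decreases for $m\ge3$, because $\mu_{m+1}\le2\mu_m$ and $2e/6<1$.

The three cases together use at most $(0.96+o(1))K^d$ points, which is less than $K^d$ for large $d$. ∎

### A.6 Proof of Lemma 6

**Lemma 6.** *Let $\varepsilon\le1/4$ be a negative integer power of two. There is $n_0(\varepsilon)$ such that, for $K\ge1/\varepsilon$ and $n\ge n_0$, some set of at most $K^d$ points has excess at every $x$ at most*

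$$\frac1{2K}\Big(\frac{1+3\varepsilon}{(1-2\varepsilon)^2}+\frac{\varepsilon^2}2\Big).$$

*Proof.* Below, $C\ge1$ depends only on $\varepsilon$. Put $G=\lceil K\sqrt n/\varepsilon\rceil$, and list the $z\in\mathcal Z$ whose entries are multiples of $1/G$. There are $\binom{G+K}K\le(C\sqrt n)^K$ of them. One satisfies $\sum_in_i(z_i-c_i)^2\le d/(4G^2)\le\varepsilon^2/(4K)$.

Among the labels $3,5,\dots,K-1$, let $\Gamma(z)$ consist of the $\varepsilon K$ with smallest $w_i(z)$. By (2), the values $w_i(z)$ of all these $K/2-1$ labels add up to at most $1/2$. At least $K/2-\varepsilon K$ of the values are as large as the largest selected one. Hence

$$\max_{i\in\Gamma(z)}w_i(z)\le\frac1{K(1-2\varepsilon)} .$$

Put $k=\lceil(1+\varepsilon)K/2\rceil$, so that $k\le(1+3\varepsilon)K/2\le K$. Split $[d]$ into $k$ blocks of size at least $\lfloor n\rfloor$. For large $n$, Lemma 2 gives each block a 1-cover with $P_\varepsilon$-measure at most $C/n\le1$. Their product $\mathcal A$ is a $k$-cover with measure at most $(C/n)^k$.

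The union of the sets $Y(z,\Gamma(z),\mathcal A)$ has size at most

$$K^d(C\sqrt n)^K(C/n)^k\le K^d\big(C^2n^{-\varepsilon/2}\big)^K .$$

This is at most $K^d$ once $n\ge n_0(\varepsilon)$. Lemma 3 gives the stated excess. ∎

### A.7 Proof of Theorem 1

For the lower bound, apply Lemma 1 with $A=1$, $B=bd$ and $m=\lceil(1-2\eta)K/2\rceil$. Since $m-1<(1-2\eta)K/2$, the factor in large parentheses is at least

$$1-\frac4{\eta n}-\big(Cn^{-\eta/2}\big)^K .$$

This tends to 1 as $n\to\infty$, uniformly in $K$. The remaining factor is at least $(1-2\eta)(1-3\eta)^2Kg^2/2$, and $\eta$ can be arbitrarily small.

For the upper bound, note that $1/(2K)\le Kg^2/2$. Lemma 6 with a sufficiently small parameter handles all $K$ above a threshold that depends only on the desired accuracy. Lemma 5 handles each of the finitely many smaller values of $K$. Take $n_0$ to be the largest of the resulting thresholds. Both lemmas give deterministic codes with at most $K^d=2^{bd}$ messages. ∎

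## B Proof of Theorem 2

Put $m=\max\{0,K/2-\lfloor a\rfloor\}$.

If $m=0$, the lower bound holds because constant vectors have $V(x)=0$. If $m\ge1$, then $a+m-1<K/2$. For all sufficiently small $\eta$,

$$2^{B-bd}\,n^{\,m-1-(1-\eta)K/2}=d^{\,a+m-1-(1-\eta)K/2+o(1)}\longrightarrow0 .$$

Lemma 1, with $A=\max\{1,m/K\}$, gives $\liminf\mathcal E\ge m(1-3\eta)^2g^2$. Let $\eta\to0$.

If $a$ is not an integer, then $K/2-m<a$. The set of Lemma 4 therefore has at most $2^B$ points for large $d$, and its excess is at most $mg^2+o(1)$. If $a=0$ and $B\ge bd$, the upper bound follows from Lemma 5. ∎

## C Proof of Theorem 3

*Message length.* The increments in Step 2 are nonnegative and add up to at most $G=K2^\ell$. They take at most $K(\ell+2)$ bits. Steps 2 and 3 together take

$$H\le K(\ell+3)\le K\big(\tfrac12\log_2n+4\big)$$

bits. For $n\ge1024$, this is at most $9d/1024$.

Step 4 occurs only when $K\ge4$, and then exactly half of the labels are narrow. There are fewer than $d/8+1$ runs, and their lengths add up to at most $d$. They take at most $d/4+3(d/8+1)$ bits. The decoder recognizes the last run because it knows $d$. The total length is at most $bd-3d/8+3+H\le bd$.

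In Step 5, the blocks exist because $2K\cdot2^h\le d/8$. The number of omitted check bits is

$$2Kh\ge K(2\log_2n-10)\ge K\big(\tfrac12\log_2n+4\big)\ge H,$$

where we used $\log_2n\ge10$. The total length is again at most $bd$.

*Error.* Since $G\ge K\sqrt n$, Equation (1) gives

$$\|x-z_L\|^2\le V(x)+\frac d{4G^2}\le V(x)+\frac1{4K}.$$

The widths of all pairs add up to 1, so each narrow pair has width at most $4/K$. A flipped coordinate and both optimal levels of its pair lie in an interval of that width. As $G\ge32K$, the coordinate is within $(4+\frac1{64})/K$ of its decoded value. There are at most $2K$ flips, so the excess is at most

$$\frac1{4K}+\frac{2(4+1/64)^2}K<\frac{33}K .$$

Multiplying by $4R^2$ completes the proof. ∎

## D Proof of Theorem 4

Put $\delta=1/(4K)$. Consider the $2K$ points $(i-1)/K+\sigma\delta$, where $i\in[K]$ and $\sigma\in\{0,1\}$. Call $\sigma$ the type of the point. Consecutive points have opposite types, and their gaps alternate between $\delta$ and $3\delta$.

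There are $(2K)^d$ inputs with all coordinates among these points, and at most $2^B$ transcripts. The inputs that produce a given transcript form a product $\prod_jI_j$, where each $I_j$ is a set of consecutive points. For some transcript, the sizes $k_j=|I_j|\ge1$ therefore satisfy

$$\sum_j\log_2k_j\ge(b+1)d-B. \tag{4}$$

Let $y$ be the output for this transcript.

If $k_j\ge2$, then $I_j$ contains two points of opposite types at distance at least $(2k_j-3)\delta$. For even $k_j$, take its endpoints. For odd $k_j$, one of the two end gaps has length $\delta$. Delete the endpoint at that gap and take the endpoints of what remains.

Define inputs $x^0$ and $x^1$ as follows. If $k_j\ge2$, let $x_j^\sigma$ be the chosen point of type $\sigma$. If $k_j=1$, let both inputs use the single point of $I_j$. Both inputs are decoded as $y$.

Using the $K$ points of type $\sigma$ as a codebook for $x^\sigma$ gives

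$$V(x^0)+V(x^1)\le\delta^2\,|\{j:k_j=1\}| .$$

For $k_j\ge2$,

$$(x_j^0-y_j)^2+(x_j^1-y_j)^2\ge\tfrac12(2k_j-3)^2\delta^2\ge\big(\tfrac32\log_2k_j-1\big)\delta^2 .$$

At $k_j=1$, the last expression equals $-\delta^2$, which accounts for that coordinate's contribution to the benchmark. Summing over $j$ and using (4),

$$\sum_{\sigma=0}^1\big(\|x^\sigma-y\|^2-V(x^\sigma)\big)\ge\delta^2\sum_j\big(\tfrac32\log_2k_j-1\big)\ge\frac{\delta^2}2\big(d-3(B-bd)\big).$$

One of the two inputs has excess at least $(d-3(B-bd))/(64K^2)$. Multiplying by $4R^2$ proves the theorem. ∎
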